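\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3.5cm,right=3.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pull}{\ensuremath{\mathcal{PULL}}}
\newcommand{\push}{\ensuremath{\mathcal{PUSH}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the limits for Rumor Spreading\\ under noisy anonymous observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population of $n$ agents, $s$ sources hold a bit that the others wish to learn. Agents observe uniformly random agents. Each observation reveals only a noisy symbol, and every symbol has probability at least $\delta$ of being the one received. Boczkowski, Feinerman, Korman and Natale showed that, with $k$ observations per agent per round, a non-source needs $\Omega\big(n\delta/(ks^2(1-2\delta)^2)\big)$ rounds to guess the bit with probability $2/3$.

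We prove their theorem in less than a page, by an induction whose only tool is the Cauchy--Schwarz inequality. The argument covers their three interaction patterns and their relaxed noise criterion. It gives explicit constants, and an additional factor of order $\log(1/\gamma)$ for error probability $\gamma\le 1/3$.

The original description of the model also reveals the identity of each observed agent, a feature that the original proof does not treat. We show that the bound is false when this feature is included.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

When communication is reliable, random pairwise meetings carry a rumor through a population in a logarithmic number of rounds \cite{KSSV}. This remains true under constant noise if agents push their messages and may choose to stay silent \cite{FHK}. Boczkowski, Feinerman, Korman and Natale \cite{BFKN} discovered that passive observation behaves very differently. If noise can turn any message into any other with constant probability, then a constant number of sources need linear time to inform even one prescribed agent. This separates the noisy \push{} and \pull{} models exponentially, and it is the benchmark for later protocols \cite{CGN,DKNV}.

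The reason for the delay is easy to state. Sources shift the probability of a symbol by at most $s/n$, while noise already produces that symbol with probability $\delta$. Our aim is a proof that adds as little as possible to these two facts.

\subsection{The problem}\label{sec:problem}

Among $n$ agents, $s$ are \emph{sources} and share a random bit, the \emph{correct opinion}. Every agent displays a message from a finite alphabet $\Sigma$. In a round of the \emph{parallel}-$\pull(k)$ model, each agent samples $k$ agents independently and uniformly, and receives a noisy copy of each sampled message. The noise is \emph{$\delta$-uniform} if every symbol is received with probability at least $\delta$, whatever was displayed. A protocol has \emph{converged} once a designated non-source holds the correct opinion with probability at least $2/3$.

Agents may have unique identities, clocks, shared randomness and unlimited computational power. Observations, however, are \emph{anonymous}: the observer receives a symbol and is not told whose it is.

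On this one point we depart from the wording of \cite{BFKN}. Section~2.4 of that paper lets an observer learn the identity of the observed agent. The proof there treats only anonymous observations, since its histories are strings over $\Sigma$, and the theorem is restated for anonymous observations in \cite[Theorem~2]{DKNV}. The restriction cannot be removed. In Appendix~\ref{app:id} we give a protocol that uses visible identities to converge in $O(n^{2/3}\log n)$ rounds, for parameters at which the bound would be $\Omega(n)$.

\subsection{Our contributions}

\subsubsection{Theoretical results}

We give a new proof of the main theorem of \cite{BFKN}. Its basic case is the following, and the full statement is Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:intro}
In the parallel-$\pull(k)$ model with anonymous observations and $\delta$-uniform noise, $0<\delta<1/2$, convergence takes at least $\frac{n\delta}{7ks^2(1-2\delta)^2}$ rounds.
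\end{theorem}

The theorem comes from a single inequality. After the population has made $N$ observations in total, every non-source $v$ satisfies
\[
 \Pr(v\text{ is right})^2\le K^N\,\Pr(v\text{ is wrong}),
 \qquad\text{where}\quad K\le 1+\frac{2s^2(1-2\delta)^2}{n^2\delta}.
\]
Before any observation this is obvious, and each observation costs one application of Cauchy--Schwarz. Convergence then forces $K^N\ge 4/3$.

For comparison, the proof in \cite{BFKN} simulates the other models in a broadcast model and passes to an adaptive coin distinguishing task. It bounds the error in that task by total variation (Neyman--Pearson), and total variation by Kullback--Leibler divergence (Pinsker). It then applies the chain rule and expands a logarithm with a third-order remainder, which requires $s(1-2\delta)/n$ to be small compared with $\delta$. We need none of these steps, and no relation between $\delta$, $s$ and $n$.

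\subsubsection{Generalizations}

The same proof, still for anonymous observations, covers the sequential and broadcast models, the relaxed noise criterion and non-uniform sampling rates. For error probability $\gamma\le1/3$ it gains a factor of order $\log(1/\gamma)$.

As in the proof in \cite{BFKN} and in the model of \cite{DKNV}, the $k$ samples of an agent are independent. The definition in \cite{BFKN} could also be read as asking for $k$ distinct agents. Appendix~\ref{app:distinct} proves the convergence bound for that variant too. The main proof uses neither appendix.

\subsection{Related work}

The theorem and the starting point of our proof belong to \cite{BFKN} (see also the journal version \cite{BNFK}). In particular, we take from there the idea of pooling all observations into one history, given which only the sources depend on the correct opinion. The quadratic sum in \eqref{eq:one} below also occurs there, as the leading term of the Taylor expansion. Our point is that this sum controls the success probability directly.

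Clementi et al.\ \cite[Lemma~4.8]{CGN} sketched how the divergence estimate of \cite{BFKN} yields an extra factor $\log n$ for protocols that succeed with high probability, in the case of one source and binary messages. They also gave a matching protocol. D'Archivio, Korman, Natale and Vacus \cite{DKNV} designed protocols for general $k$, and quote the lower bound of Boczkowski et al.\ in a sharper form, with $1-|\Sigma|\delta$ in place of $1-2\delta$. Theorem~\ref{thm:main} contains both refinements. We know of no earlier proof that avoids the divergence estimate.

Our method is the classical $\chi^2$, or second moment, method of statistics \cite[Chapter~2]{Tsy}. The induction merges two known properties of the R\'enyi divergence of order two, adaptive composition and probability preservation \cite[Propositions~1 and~10]{Mir}, although we invoke neither. Splitting off the uniform part of the noise is known in differential privacy as the ``privacy blanket'' \cite{BBGN}. Appendix~\ref{app:distinct} builds on this idea, in a setting close to the subsampled shuffle model of \cite{GDD}. The protocol of Appendix~\ref{app:id} follows the scheme of \cite{FHK,CGN}, which creates a small bias and boosts it by majorities.

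\section{Formal description of the models}\label{sec:model}

\subsection{Initial configuration}

The agents are numbered $1,\dots,n$ and start from fixed states. A random set $S$ of $s$ sources is chosen, where $1\le s<n$. The correct opinion $\eta\in\{0,1\}$ is a fair bit independent of $S$. The sources learn $\eta$ and may reset their states randomly, in a way that depends on it. The distribution of $S$ will play no role. It may be uniform, for instance, or uniform conditioned on avoiding a prescribed agent.

\subsection{Alphabet and noisy messages}

A displayed message $m\in\Sigma$ is received as $y\in\Sigma$ with probability $P_{m,y}$, with fresh noise at each observation. Let $\Sigma'\subseteq\Sigma$ contain all symbols that a source can display or that can be received from a source, and put $d=|\Sigma'|$.

\begin{definition}[Relaxed noise criterion]\label{def:noise}
The noise is \emph{relaxed $\delta$-uniform}, for $\delta>0$, if $P_{m,y}\ge\delta$ for all $m\in\Sigma$ and $y\in\Sigma'$.
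\end{definition}

The case $\Sigma'=\Sigma$ is $\delta$-uniform noise. Necessarily $\delta\le1/d$. If $d=1$ or $\delta=1/d$, then what is received from a source does not depend on its message, and nothing can be learned. We therefore assume $d\ge2$ and $\delta<1/d$.

\subsection{Random interaction patterns}

An \emph{observation} is a noisy copy of the message of an agent chosen uniformly at random, independently of all other choices. It consists of the received symbol alone. There are three patterns.
\begin{itemize}
\item \emph{parallel}-$\pull(k)$. In each round, every agent makes $k$ observations. Messages change only between rounds.
\item \emph{sequential}-\pull. In each step, one uniformly random agent makes an observation.
\item \emph{broadcast}-\pull. In each step, one observation is made and all agents receive it.
\end{itemize}
The \emph{history} is the string of all observations made so far, with those of a parallel round listed in a fixed order. At time $T$ its length is $N=knT$ in the first pattern and $N=T$ in the other two.

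\subsection{Liberal assumptions and considered algorithms}\label{sec:liberal}

Let $r$ collect all remaining coins: those of the agents, those used to reset the sources, and those that select the observers in sequential-\pull. These coins are independent of $S$, of $\eta$, of the choice of observed agents and of the noise. We let every agent know $S$, $r$ and the entire history $x$. A \emph{protocol} is thus any rule, defined on all histories, under which
\begin{itemize}
\item the message and opinion of a non-source are functions of $(S,r,x)$;
\item the message and opinion of a source are functions of $(S,r,x,\eta)$.
\end{itemize}
The functions may differ between agents and may depend on all parameters of the system. This allows for unique identities, unlimited memory, synchronization, shared randomness and coordinated sources. In particular, it includes every protocol of \cite{BFKN} with anonymous observations.

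\subsection{Convergence and time complexity}

\begin{definition}
A protocol has \emph{error at most $\gamma$ at time $T$} if a designated non-source $v$, which may depend on $S$, has opinion $\eta$ at time $T$ with probability at least $1-\gamma$. \emph{Convergence} means error at most $1/3$.
\end{definition}

\section{The lower bounds}

\begin{theorem}\label{thm:main}
Assume anonymous observations and relaxed $\delta$-uniform noise, as in Section~\ref{sec:model}. Suppose a protocol has error at most $\gamma\in(0,1/3]$ at time $T$.
\begin{itemize}
\item In the parallel-$\pull(k)$ model,
\[ T\ge \frac{n\delta}{2ks^2(1-d\delta)^2}\,\ln\frac{4}{9\gamma}. \]
\item In the sequential-\pull{} and broadcast-\pull{} models,
\[ T\ge \frac{n^2\delta}{2s^2(1-d\delta)^2}\,\ln\frac{4}{9\gamma}. \]
\end{itemize}
\end{theorem}

Since $d\ge2$ and $\frac12\ln\frac43>\frac17$, the case $\gamma=1/3$ gives Theorem~\ref{thm:intro} and both bounds of \cite[Theorem~3.1]{BFKN}. Put
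\[
 \eps=\frac{s(1-d\delta)}{n},\qquad K=1+\frac{2\eps^2}{\delta}.
\]
All three patterns are handled by the next statement.

\begin{theorem}\label{thm:key}
In each model of Section~\ref{sec:model}, the opinion of a non-source $v$ after $N$ observations satisfies
\[ \Pr(v\text{ is right})^2\le K^N\,\Pr(v\text{ is wrong}). \]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main} assuming Theorem \ref{thm:key}}

We have $\frac49\le(1-\gamma)^2\le K^N\gamma\le e^{2N\eps^2/\delta}\gamma$, so $N\ge\frac{\delta}{2\eps^2}\ln\frac4{9\gamma}$. Now substitute $N=knT$ or $N=T$. \qed

\subsection{Proof of Theorem \ref{thm:key}}\label{sec:proof}

Fix $S$, $r$ and $j\in\{0,1\}$. We compare the execution with $\eta=j$ to the execution with $\eta=1-j$.

\paragraph{One observation.}
Fix a history $x$, and let $m_w$ and $m'_w$ be the messages that agent $w$ then displays in the two executions. The next observation has the respective laws
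\[
 a(y)=\frac1n\sum_{w}P_{m_w,y},\qquad b(y)=\frac1n\sum_{w}P_{m'_w,y}.
\]
Non-sources have $m_w=m'_w$, and sources contribute only to $\Sigma'$. Hence $a=b$ outside $\Sigma'$. On $\Sigma'$ we have $b\ge\delta$ and $a-b=f-f'$, where
\[
 f(y)=\frac1n\sum_{w\in S}(P_{m_w,y}-\delta),\qquad
 f'(y)=\frac1n\sum_{w\in S}(P_{m'_w,y}-\delta).
\]
Both $f$ and $f'$ are nonnegative and sum to $\eps$ over $\Sigma'$, so $\sum(f-f')^2\le\sum f^2+\sum f'^2\le2\eps^2$. Discarding the symbols with $b(y)=0$, which also have $a(y)=0$, we obtain
\begin{equation}\label{eq:one}
 \sum_y\frac{a(y)^2}{b(y)}=1+\sum_{y\in\Sigma'}\frac{(a(y)-b(y))^2}{b(y)}\le 1+\frac{2\eps^2}{\delta}=K .
\end{equation}

\paragraph{Many observations.}
Let $p(x)$ and $q(x)$ be the probabilities that $v$ ends with opinion $j$ when the first and the second execution, respectively, are continued from history $x$. We show by backward induction on the length $|x|$ that
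\[ p(x)^2\le K^{N-|x|}\,q(x). \]
If $|x|=N$, then $p(x)=q(x)\in\{0,1\}$, because $v$ is not a source. If $|x|<N$, then Cauchy--Schwarz, \eqref{eq:one} and the induction hypothesis give
\begin{align*}
 p(x)^2=\Big(\sum_y a(y)\,p(xy)\Big)^2
 &\le\Big(\sum_y\frac{a(y)^2}{b(y)}\Big)\Big(\sum_y b(y)\,p(xy)^2\Big)\\
 &\le K^{N-|x|}\sum_y b(y)\,q(xy)=K^{N-|x|}\,q(x).
\end{align*}
Finally, take the empty history and average over $S$, $r$ and a uniform $j$. The mean of $p$ is $\Pr(v\text{ is right})$, the mean of $q$ is $\Pr(v\text{ is wrong})$, and $(\E p)^2\le\E[p^2]\le K^N\,\E q$. \qed

\begin{remark}[Different sampling rates]
Suppose the observed agent is drawn from a distribution that depends only on $(S,r,x)$ and gives the sources total probability at most $\sigma$. Replacing the weights $1/n$ by this distribution proves Theorem~\ref{thm:key} with $\eps=\sigma(1-d\delta)$. For example, $\sigma=s/(n-1)$ covers agents that never observe themselves.
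\end{remark}

\appendix

\section{The bound fails when observations reveal identities}\label{app:id}

Here we follow the wording of \cite{BFKN} literally. Non-sources do not know $S$ and see only their own observations, but each observation comes with the identity of the observed agent. We use Hoeffding's inequality \cite{Hoe}: the mean of $t$ independent bits falls below its expectation by $z$ or more with probability at most $e^{-2tz^2}$.

\begin{proposition}
Let $n=g^3$ for an integer $g$, let $s=1$ and $\Sigma=\{0,1\}$, and let the noise flip each bit with probability $\delta=0.1$. If observations reveal identities, then all agents can learn $\eta$ with probability $1-o(1)$ in $O(n^{2/3}\log n)$ rounds of parallel-$\pull(1)$, or in $O(n^{5/3}\log^2n)$ steps of sequential-\pull{} or broadcast-\pull.
\end{proposition}

\begin{proof}
Split the identities into $g^2$ groups of size $g$. Call a group \emph{marked} if it contains the source and $\eta=1$. The agents will test every group, and adopt opinion $1$ exactly when they find a marked one. We condition on $S$ and $\eta$ throughout.

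\emph{Listening.} For $g^2$ rounds, the source displays $\eta$ and all other agents display $0$. During this time an agent $u$ observes a given group $G$ at least once with probability $\rho=1-(1-g^{-2})^{g^2}>0.6$. Let $Y_{u,G}=1$ if this happens and the first symbol that $u$ receives from $G$ is $1$. Otherwise let $Y_{u,G}=0$. Put $\mu=\rho(0.1+0.4/g)$. For fixed $G$ the bits $Y_{u,G}$ are independent. Their mean is $\mu+0.4\rho/g$ if $G$ is marked and $\mu-0.4\rho/g$ if it is not.

\emph{Testing a group $G$.} Each agent $u$ forms a vote on whether $G$ is marked. With probability $1/2$ the vote is $Y_{u,G}$, and otherwise it is a fresh bit of mean $1-\mu$. The votes are independent, and each is right with probability $1/2+0.2\rho/g>1/2+0.12/g$. Except with probability $e^{-\Omega(g)}$, the fraction of right votes is therefore at least $1/2+0.1/g$.

Now each agent repeatedly displays its vote for three rounds and then replaces it by the majority of its three observations. Suppose a fraction at least $1/2+z$ of the votes is right, where $0.1/g\le z\le1/4$. Then the new votes are right independently, each with probability at least
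\[
 \tfrac12+\tfrac32(0.8z)-2(0.8z)^3\ge\tfrac12+1.13z .
\]
So the new fraction is at least $1/2+1.1z$, except with probability $e^{-\Omega(g)}$. After $\lceil\log_{1.1}(2.5g)\rceil$ repetitions it is at least $3/4$.

The agents then keep displaying these votes for $\lceil40\ln n\rceil$ rounds. Each observation is right with probability at least $0.7$, so the majority of an agent's observations is right except with probability $n^{-3}$.

\emph{Conclusion.} Listening once and testing the $g^2$ groups in turn takes $O(g^2\log n)$ rounds. By a union bound, the probability of any failure is at most $O(g^2\log n)e^{-\Omega(g)}+g^2n^{-2}=o(1)$.

In broadcast-\pull, a round is simulated by $n$ steps, with agent $i$ using the $i$th. In sequential-\pull, it is simulated by $\lceil3n\ln n\rceil$ steps, with each agent using its first observation. The probability that some agent gets none is at most $n^{-2}$ per round. In both cases messages change only between simulated rounds.
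\end{proof}

\section{Sampling without replacement}\label{app:distinct}

\begin{proposition}
Modify parallel-$\pull(k)$, for $1\le k\le n$, so that each agent samples a uniformly random set of $k$ distinct agents and receives their noisy symbols anonymously, in random order. Under relaxed $\delta$-uniform noise, convergence takes at least $\frac{n\delta}{10ks^2(1-d\delta)^2}$ rounds.
\end{proposition}

\begin{proof}
Let $\beta=d\delta$, let $U$ be the uniform law on $\Sigma'$, and write $P_{m,\cdot}=\beta U+(1-\beta)Q_m$. Then $Q_m$ is a probability distribution, supported on $\Sigma'$ when $m$ is a source's message.

The \emph{block} $y=(y_1,\dots,y_k)$ received by one agent in one round can be generated as follows. Order all $n$ agents at random, and declare each of them \emph{clear} independently with probability $1-\beta$. Let $m_i$ be the message of the agent in position $i$. Draw $y_i$ from $Q_{m_i}$ if that agent is clear, and from $U$ otherwise. We compare the true execution with a \emph{reference} execution, in which the symbols of sources are always drawn from $U$. The law of the reference history does not depend on $\eta$, and we write $\E_*$ for expectations in that execution.

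\emph{One block.} Fix $S$, $r$, $\eta$ and the previous blocks. Let $Z$ record the identities and positions of the clear non-sources, and let $J\subseteq\{1,\dots,n\}$ be the set of all other positions. Let $A$ be the set of positions $i\le k$ that hold clear sources. The true law of $(Z,y)$ has density
\[
 L(Z,y)=\E\Big[\prod_{i\in A}d\,Q_{m_i}(y_i)\;\Big|\;Z\Big]
\]
with respect to the reference law, where $y$ is held fixed in the expectation.

To square this expression, take a copy $(A',m')$ of $(A,m)$ that is independent of it given $Z$. Given $Z$, the reference symbols at positions in $J$ are independent with law $U$. When we average over them, a position in exactly one of $A,A'$ contributes a factor $1$. A position $i$ in both contributes $d\sum_{c\in\Sigma'}Q_{m_i}(c)Q_{m'_i}(c)\le d$. Hence
\[
 \E_*[L^2]\le\E\big[d^{|A\cap A'|}\big]\le\sum_{I\subseteq\{1,\dots,k\}}d^{|I|}\Pr(I\subseteq A\cap A').
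\]
Only sets $I$ of size $\ell\le s$ contribute. Write $(t)_\ell=t(t-1)\cdots(t-\ell+1)$. Given $Z$, the sources are placed uniformly in $J$, and given its size, $J$ is a uniform subset. Thus
\[
 \Pr(I\subseteq A\mid Z)=\one[I\subseteq J]\,\frac{(1-\beta)^\ell(s)_\ell}{(|J|)_\ell},
 \qquad
 \Pr\big(I\subseteq J\;\big|\;|J|\big)=\frac{(|J|)_\ell}{(n)_\ell}.
\]
The size $|J|$ is distributed as $s+\mathrm{Bin}(n-s,\beta)$, which stochastically dominates $\ell+\mathrm{Bin}(n-\ell,\beta)$. So
\[
 \E\frac1{(|J|)_\ell}\le\frac1{\beta^\ell(n)_\ell}\sum_{t=\ell}^{n}\binom nt\beta^t(1-\beta)^{n-t}\le\frac1{\beta^\ell(n)_\ell}.
\]
Together with $(s)_\ell/(n)_\ell\le(s/n)^\ell$, these give
\[
 \Pr(I\subseteq A\cap A')=\frac{(1-\beta)^{2\ell}(s)_\ell^2}{(n)_\ell}\,\E\frac1{(|J|)_\ell}\le\Big(\frac{\eps^2}{\beta}\Big)^{\ell}.
\]
Therefore $\E_*[L^2]\le K_*:=(1+\eps^2/\delta)^k$. The true law $a$ and the reference law $b$ of the block satisfy $a(y)/b(y)=\E_*[L\mid y]$, so $\sum_y a(y)^2/b(y)\le K_*$.

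\emph{Many blocks.} Let $F_j$ equal $2$ if $v$ has opinion $j$ after $T$ rounds, and $1$ otherwise. Run the induction of Section~\ref{sec:proof} over the $nT$ blocks, with terminal values $p=F_j$ in the true execution and $q=F_j^2$ in the reference execution. For fixed $S$ and $r$ it yields
\[ \E[F_j\mid\eta=j]^2\le K_*^{nT}\,\E_*[F_j^2]. \]
Since $F_0^2+F_1^2=5$, averaging over $S$, $r$ and $j$ gives $(1+\Pr(v\text{ is right}))^2\le\frac52K_*^{nT}$. Convergence thus forces $K_*^{nT}\ge10/9$, and hence $knT\eps^2/\delta\ge\ln(10/9)>1/10$.
\end{proof}

\end{document}
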